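# Edits Turn Pseudorandomness into Independence: Inner Codes for Binary Pseudorandom Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Undetectable watermarks that survive editing are built from *pseudorandom codes* (PRCs). Golowich and Moitra constructed edit-robust PRCs over a polynomial-size alphabet from local weak pseudorandom functions (PRFs), and asked for an inner code that would shrink the alphabet. We determine how much such an inner code can achieve.

Our main result is unconditional and applies to every binary PRC. For each $\varepsilon>0$ there is an efficient channel, making at most $\varepsilon n$ edits, that maps any pseudorandom distribution on $n$-bit strings to one negligibly close to $\omega(\log n)$-wise uniform, *even given the secret key*. Hence no weak PRF is edit-robust, no logarithmic-space streaming test detects an edited codeword, and no inner code reduces adversarial edits to a constant rate of substitutions.

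The answer changes if the edit positions are worst-case but independent of the codeword, and inserted bits are random. For these channels we construct an inner code that is optimal up to a constant in the exponent. From local weak PRFs, it gives binary PRCs that survive any fixed pattern deleting 99% of the bits.

## 1 Introduction

Text written by a language model is often edited before anyone checks it for a watermark. A useful watermark should therefore survive insertions and deletions. Ideally it should also be *undetectable* without the key [CGZ24]. Christ and Gunn [CG24] isolated the object behind such watermarks: an error-correcting code whose codewords look uniformly random. A watermark for the model that outputs uniform tokens is such a code, so limits on these codes are also limits on watermarks.

Golowich and Moitra [GM24] obtained edit-robust PRCs by writing a binary codeword as a list of indices. Their alphabet has polynomial size, so their watermark needs logarithmically many bits of entropy per token. They suggested using their construction as the outer code of a concatenation, and left the inner code open.

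Binary edit-robust PRCs have since been built by another route, from Reed–Solomon codes and a new conjecture [CGG+25]. The earlier constructions [CG24, GM24, GG25] are decoded by simple local tests, and several rest on well-studied learning problems. This paper asks whether that approach can reach the binary alphabet.

### 1.1 Setup: channels and inner codes

We study two kinds of channel. Neither sees the key.

- An *adversarial* channel reads the codeword and then makes a constant fraction of edits.
- A *blind* channel deletes bits and inserts uniformly random bits. It chooses the positions arbitrarily, but without reading the codeword.

An *inner code* encodes $m$ bits as a binary string. It must send uniform messages to uniform strings, so that it preserves pseudorandomness. It has *margin* $\theta$ if, after the channel, its decoder recovers a $(1+\theta)/2$ fraction of the message bits on average. An outer code must correct the remaining substitutions. The indexing map of [GM24], followed by any uniformity-preserving binary encoding, is an inner code in this sense.

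### 1.2 Main results

**Theorem 1.1** (Informal version of Theorem 3.1 and Corollary 3.2). *For every $\varepsilon>0$ there is an efficient channel making at most $\varepsilon n$ edits with the following property. Suppose a keyed distribution on $n$-bit strings is pseudorandom with $s\gg\log n$ bits of security. Then for all but a $2^{-\Omega(s)}$ fraction of keys, the channel's output is $2^{-\Omega(s)}$-close to an $\Omega(s)$-wise uniform distribution.*

The hypothesis concerns efficient observers who lack the key. The conclusion is statistical, and holds for an observer who has it. Nothing similar is true of random substitutions: under them, a sample of a local weak PRF keeps a noticeable correlation among $O(\log n)$ coordinates.

Section 4 draws three consequences.

1. The value of a weak PRF cannot be predicted from its edited input, even with the key and unlimited time. So the PRF-based template of [GM24] fails for binary edits, whichever PRF is used.
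2. For every binary PRC, each logarithmic-space streaming test has negligible advantage. The codes of [CG24, GM24, GG25] are all decoded by aggregating such tests.
3. Every inner code has margin $m^{-\Omega(1)}$, whatever its length. Outputting a polynomial-size list does not help.

Thus the decoder of *any* binary edit-robust PRC must detect a noisy, $\omega(\log n)$-wise uniform distribution. Holmgren and Wein [HW21] used Reed–Solomon codes to show that this is possible. Theorem 1.1 explains why a decoder of that strength appears in [CGG+25].

Blind channels behave differently.

**Theorem 1.2** (Informal version of Theorem 5.2). *Suppose weak PRFs of locality $o(\log\log\lambda)$ exist. Then for every constant $\alpha>0$ there is a binary PRC robust to every blind channel that keeps an $\alpha$ fraction of the bits and lengthens the string by a factor of at most $1/\alpha$.*

Altogether we obtain the best margin of a polynomial-length binary inner code.

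| Channel, at a constant rate | Best margin | Source |
|---|---|---|
| Independent deletions | $\Theta(1)$ | [CG24] |
| Blind edits | $m^{-\Theta(1/\log\log m)}$ | Theorems 4.3 and 5.1 |
| Adversarial edits (small rate) | $m^{-\Theta(1)}$ | Theorem 4.3 and Proposition 4.4 |

These results have limits. Theorem 1.1 concerns security against circuits, and its channel is non-uniform. It constrains decoders, and does not exclude building a stronger decoder from the same assumptions. Theorem 1.2 needs smaller locality than the $\log\lambda$ allowed in [GM24], and we do not derive from it a watermark for arbitrary language models.

**Roadmap of techniques.**

- We construct *mixers*: channels that edit a small fraction of a block, preserve the uniform distribution, and shrink every correlation between input and output by a constant factor. Nested mixers, followed by random drift, give a channel whose spectrum decays at a rate independent of $n$ (Section 3).
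- We turn this decay into an efficient distinguisher. The channel's output law is replaced by a random, unbiased approximation that a small automaton can generate (Section 3).
- For blind channels we use a new form of indexing. An index is represented by the sequence of *orders of magnitude of the gaps* between a few positions (Section 5).

### 1.3 Additional related work

The closest work is by Wang, Wang, Yu and Zheng [WWYZ26]. They rule out fully black-box transformations from substitution PRCs to constant-alphabet edit PRCs. Their proof uses a multiscale blind channel, related to one in [BCG+21], whose degree-$d$ part has squared Hilbert–Schmidt norm $(\log n)^{O(d)}$. Our Lemma A.1 is a variant of their estimate.

At $d=\Theta(\log n)$ that bound is superpolynomial, so it gives no efficient attack. We improve it to $2^{O(d)}$ with a channel that reads its input. Theorem 5.1 shows that no blind channel can do this. Theorem 1.2 avoids their separation because its outer code tolerates a margin far below a constant.

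From assumptions comparable to ours, binary PRCs were constructed for independent deletions in [CG24], for $n^{1-\Omega(1)}$ edits in [HLMZ26], and for $o(n)$ edits in [WWYZ26]. Christ et al. [CGG+25] give a quasipolynomial-time attack on substitution-robust PRF-based codes. For edit-robust ones, our attack takes polynomial time. Garg, Gunn and Wang [GGW25] separate PRCs from generic primitives.

The mixers are motivated by the transportation proof of the blowing-up lemma [Mar86], which shows that low-entropy statistics can be changed with few flips. The streaming bound uses the "bounded independence plus noise" argument of [HLV18, FK18].

## 2 Preliminaries

Bits are $\pm1$, logarithms are binary, and closeness is in total variation distance. Adversaries are randomized circuits. Block lengths satisfy $\lambda\le n\le\mathrm{poly}(\lambda)$. Algorithms may sample uniform integers and Gaussians, since finite precision adds only exponentially small error.

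### 2.1 Pseudorandom codes

A keyed distribution $\mu_{\mathsf{sk}}$ is *pseudorandom* if polynomially many samples under one random key are computationally indistinguishable from independent uniform strings.

**Definition 2.1** (PRC [CG24]). A zero-bit PRC consists of efficient key generation, encoding and decoding algorithms with three properties.

- *Undetectability:* the encoder's output is pseudorandom.
- *Soundness:* each fixed string is accepted with negligible probability.
- *Robustness:* for each channel in a given class, a codeword sent through it is rejected with negligible probability.

**Definition 2.2** (Channels). A channel on $n$-bit inputs is *$\varepsilon$-edit-bounded* if it always makes at most $\varepsilon n$ insertions, deletions and substitutions.

An *$\alpha$-pattern* consists of a set $R\subseteq[n]$ with $|R|\ge\alpha n$ and an increasing map $\pi:R\to[n']$ with $n'\le n/\alpha$. On input $x$ it outputs $y\in\{\pm1\}^{n'}$, where $y_{\pi(p)}=x_p$ for $p\in R$ and all other bits are fresh and uniform. An *$\alpha$-blind* channel applies an $\alpha$-pattern chosen independently of its input.

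**Definition 2.3** (Inner code). An inner code has a random key, a randomized encoder from $c\in\{\pm1\}^m$ to $x\in\{\pm1\}^n$, and a randomized decoder with output $\hat c\in\{\pm1\}^m$. For every key, uniform $c$ must give uniform $x$. Its *margin* on a channel is $\mathbb E[c\cdot\hat c]/m$, where $c$ is uniform and the decoder receives the channel's output.

**Assumption 2.4** (Local weak PRFs). For some $k\le\mathrm{poly}(\lambda)$, $\tau=o(\log\log\lambda)$ and constant $q<1/2$, there is an efficient family $F_{\mathsf{sk}}:\{\pm1\}^k\to\{\pm1\}$ such that:

- each $F_{\mathsf{sk}}$ depends on at most $\tau$ coordinates;
- it is a *weak PRF with noise $q$*: for uniform $z$, the pair $(z,F_{\mathsf{sk}}(z))$ is pseudorandom when its last bit is flipped with probability $q$.

One instance is the decisional hardness of $\tau$-sparse noisy parity, for which known algorithms take time $k^{\Omega(\tau)}$.

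### 2.2 Notation

Densities, inner products and norms are taken with respect to the uniform distribution, and $\|\cdot\|$ is the $L^2$ norm. Let $\chi_S(x)=\prod_{p\in S}x_p$. Let $P_d$ be the projection onto the span of the $\chi_S$ with $1\le|S|\le d$. A density $\nu$ is *$d$-wise uniform* if $P_d\nu=0$.

A channel $T$ from $\{\pm1\}^n$ to itself is *unbiased* if it preserves the uniform distribution. We identify it with the operator
$$(Tf)(y)=\mathbb E[f(x)\mid y],$$
where $x$ is uniform and $y$ is the output. This operator sends the input density to the output density. It is a contraction, and both it and its adjoint preserve means. Write $\|T\|_{\rm HS}^2=\sum_S\|T\chi_S\|^2$.

The channel $N_\gamma$ resamples a uniformly random set of $\lceil\gamma n\rceil$ coordinates. It multiplies $\chi_S$ by a number in $[0,(1-\gamma)^{|S|}]$.

## 3 From pseudorandomness to independence

**Theorem 3.1** (Main theorem). *For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, there is an unbiased $\varepsilon$-edit-bounded channel $\mathcal E$ on $\{\pm1\}^n$ of circuit size $n^C$ with the following properties. For all $d\ge1$ and $\delta\in(0,1/2]$:*

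*(a) $\|P_d\mathcal E\|_{\rm HS}^2\le C^d$.*

*(b) There is a tester of size $(n2^d/\delta)^C$ that takes independent samples from a distribution $\mu$. If $\mu$ is uniform, it accepts with probability at least $1-\delta$. If $\mathcal E\mu$ is not $\delta$-close to any $d$-wise uniform distribution, it rejects with probability at least $1-\delta$.*

**Corollary 3.2.** *Let $\mu_{\mathsf{sk}}$ be pseudorandom. For every constant $a$ and all large $\lambda$, with probability at least $1-4\lambda^{-a}$ over the key, $\mathcal E\mu_{\mathsf{sk}}$ is $\lambda^{-a}$-close to $\lceil a\log\lambda\rceil$-wise uniform.*

*More generally, suppose $s\ge2C\log n$ and circuits of size $2^s$ have advantage at most $2^{-s}$. Put $d=\lfloor s/(4C)\rfloor$. Then with probability at least $1-4\cdot2^{-d}$, the distribution $\mathcal E\mu_{\mathsf{sk}}$ is $2^{-d}$-close to $d$-wise uniform.*

**Construction of $\mathcal E$.** There are two components.

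- The *drift* $D_\gamma$ acts as follows. For every $v\ge0$ and every position $p$ divisible by $2^v$, it inserts a burst of uniform bits just before $p$. The burst lengths are independent and uniform in $\{0,\ldots,\lfloor\gamma2^v/(v+1)^2\rfloor\}$. It then truncates the string to its original length.
- The *mixer* $A_\gamma$ is an unbiased, $7\gamma$-edit-bounded channel on blocks of length $2^{1/\gamma^2}$. It satisfies $\|A_\gamma f\|\le\|f\|/6$ for all $f$ of mean zero. It is constructed in Lemma A.3.

Fix a small constant $\gamma\le\varepsilon/16$ with $1/\gamma$ an integer. Put
$$\gamma_i=\gamma/i^2,\qquad B_i=2^{1/\gamma_i^2},\qquad I=\lceil\log\log n\rceil.$$
The channel $\mathcal E$ has three steps.

1. Resample the last $n\bmod B_I$ bits.
2. For $i=I,I-1,\ldots,1$, split the other positions into consecutive *level-$i$ blocks* of length $B_i$. Apply $A_{\gamma_i}$ to each block independently.
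3. Apply $D_\gamma$ to the whole string.

**Proof overview.** Describe a set $S$ by its gaps. After drift, the $2^v$ gap lengths of order $2^v$ contribute only $O(v^2)$ in total to the Hilbert–Schmidt sum. Summing over $v$ gives a factor $\mathrm{polylog}(n)$ for each element of $S$. But a gap of order $2^v$ also puts its endpoints in different blocks at about $v^{1/4}$ levels, or at all $I$ levels. Each such level supplies a constant damping factor, so the sum over $v$ becomes bounded. This gives (a).

For (b), we want to estimate $\|P_d\mathcal E\mu\|$. Plain sampling has variance as large as $n^{\Theta(d)}$, and we do not know how to compute the output law of $\mathcal E$ exactly. We instead run each mixer 32 times, recursively, and treat the drift exactly. The resulting random density obeys the same second-moment bound, and inner products between two such densities can be computed by dynamic programming. Appendix A has the details.

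## 4 From independence to limits on decoders

Let $\mathcal E^+$ apply the channel of Theorem 3.1 with budget $\varepsilon/2$, and then resample each bit independently with probability $\varepsilon/4$. The second step is skipped if it selects more than $\varepsilon n/2$ bits. Thus $\mathcal E^+$ is efficient and $\varepsilon$-edit-bounded.

**Theorem 4.1** (No weak PRF is edit-robust). *Let $F_{\mathsf{sk}}$ be a weak PRF on $\{\pm1\}^n$ with constant noise $q<1/2$. Let $x$ be uniform and $y\sim\mathcal E^+(x)$. For arbitrary functions $G_{\mathsf{sk}}$ with values in $[-1,1]$,*
$$\mathbb E_{\mathsf{sk}}\left|\mathrm{Cov}\big(F_{\mathsf{sk}}(x),G_{\mathsf{sk}}(y)\big)\right|\le\mathrm{negl}(\lambda).$$

A *streaming test* of width $w$ reads its input once from left to right, has $w$ states at each step, and outputs $0$ or $1$.

**Theorem 4.2** (No small-space detection). *Let $\mu_{\mathsf{sk}}$ be pseudorandom. Let $G_{\mathsf{sk}}$ be a streaming test of polynomial width that depends arbitrarily on the key. On average over the key, $G_{\mathsf{sk}}$ has negligible advantage in distinguishing $\mathcal E^+\mu_{\mathsf{sk}}$ from uniform.*

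**Theorem 4.3** (Limits on inner codes).

*(a) For each $\varepsilon>0$ there is $b>0$ with the following property. For every inner code there is an efficient $\varepsilon$-edit-bounded channel on which*
$$\Pr[c\cdot\hat c\ge m^{1-b}]\le\mathrm{negl}(m).$$

*(b) For each $\alpha<1$, every inner code with $n\le\mathrm{poly}(m)$ has margin at most $m^{-\Omega(1/\log\log m)}$ on some $\alpha$-blind channel.*

Part (a) has the right order. To show this we combine indexing [GM24] with the idea of listing all words near short substrings, as in [CGG+25].

**Proposition 4.4.** *For each small $\varepsilon>0$ and each large power of two $m$, there is an efficient inner code with margin at least $m^{-O(\varepsilon\log(1/\varepsilon))}$ on every $\varepsilon$-edit-bounded channel.*

The proofs are in Appendix B.

## 5 From local weak PRFs to binary PRCs for blind edits

Fix $\alpha\in(0,1)$ and a large integer $J$. Set
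$$B=2^J,\quad r=2\lceil J/\log J\rceil,\quad m=J^r,\quad M=m^4,\quad n=MB,\quad\theta_0=(\alpha/5)^{9r}.$$
Then $B^2\le m\le B^2J^2$ and $\theta_0=m^{-\Theta(1/\log\log m)}$.

The *shape* of $S=\{p_0<\cdots<p_r\}$ is the vector
$$\mathrm{sh}(S)=\big(\lfloor\log(p_a-p_{a-1})\rfloor\big)_{a=1}^r.$$
We write $|s|$ for the $\ell_1$ norm of a vector $s$. The $m$ message bits are indexed by the shapes $s\in\{0,\ldots,J-1\}^r$. For $z\in\{\pm1\}^B$ and a string $y$ of any length, define
$$\phi_s(z)=(B2^{|s|})^{-1/2}\sum_{\mathrm{sh}(S)=s}\chi_S(z),$$
$$\psi_s(y)=\Big(\frac{\alpha}{2^rn}\Big)^{1/2}\sum_{|S|=r+1}2^{-|\mathrm{sh}(S)|/2-|\mathrm{sh}(S)-s|}\chi_S(y).$$
The weights factor over gaps, so both functions can be evaluated by dynamic programming. Since $r$ is even, $\phi_s(-z)=-\phi_s(z)$.

**Construction of the inner code.** To encode $c\in\{\pm1\}^m$:

1. Draw uniform blocks $z^1,\ldots,z^M\in\{\pm1\}^B$. Form the $M\times m$ matrix $V_{js}=\phi_s(z^j)/\sqrt M$.
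2. Put $\kappa=\theta_0$ if $\|V\|_{\rm op}\le2$, and $\kappa=0$ otherwise.
3. Let $h_s$ be $c_s$ times the absolute value of a fresh standard Gaussian. Draw $g\sim\mathcal N(\kappa Vh,\ \mathrm{Id}-\kappa^2VV^\top)$.
4. Output the concatenation $x$ of the blocks $x^j=\mathrm{sgn}(g_j)z^j$.

To decode $y$, clip $\theta_0^2\psi_s(y)/4$ to $[-1,1]$, and let $\hat c_s$ be a random sign with that mean.

**Theorem 5.1.** *For large $J$, this is an efficient inner code. On every $\alpha$-blind channel its margin is at least $\theta_0^4/16=m^{-O(1/\log\log m)}$.*

**Theorem 5.2.** *Under Assumption 2.4, for every constant $\alpha\in(0,1)$ there is a binary PRC robust to all $\alpha$-blind channels.*

**Proof overview.** A pattern can distort any particular gap badly. On average, however, it stretches the gaps of each size by only a constant factor. So shapes survive at a cost of $2^{-O(r)}$, while there are $J^r$ shapes. The Gaussian step correlates all $m$ statistics with the message at once and leaves $x$ exactly uniform.

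The outer code is the PRF-based code of [GM24]. Its tests read $\tau+1$ bits, so they retain advantage $m^{-O(\tau/\log\log m)}=m^{-o(1)}$. Appendix C has the details.

## References

- [BCG+21] J. Blocki, K. Cheng, E. Grigorescu, X. Li, Y. Zheng, M. Zhu. Exponential lower bounds for locally decodable and correctable codes for insertions and deletions. FOCS 2021.
- [CG24] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.
- [CGG+25] M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.
- [CGZ24] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT 2024.
- [FK18] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. FOCS 2018.
- [GG25] S. Ghentiyala, V. Guruswami. New constructions of pseudorandom codes. RANDOM 2025.
- [GGW25] S. Garg, S. Gunn, M. Wang. Black-box crypto is useless for pseudorandom codes. arXiv:2506.01854.
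- [GM24] N. Golowich, A. Moitra. Edit distance robust watermarks via indexing pseudorandom codes. NeurIPS 2024.
- [HLMZ26] S. Huang, X. Li, S. Mao, Z. Zhou. High-rate public-key pseudorandom codes for edit errors. arXiv:2605.19402.
- [HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. SIAM J. Comput., 2018.
- [HW21] J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OZ18] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. RANDOM 2018.
- [WWYZ26] L. Wang, Y. Wang, Z. Yu, X. Zheng. Exact black-box thresholds for edit-resilient pseudorandom codes. arXiv:2612.45116.

## A Independence from pseudorandomness

### A.1 Drift

For $S=\{p_1<\cdots<p_j\}$, put $p_0=0$ and $v_a=\lfloor\log(p_a-p_{a-1})\rfloor$.

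**Lemma A.1.** *The drift $D_\gamma$ is unbiased and $4\gamma$-edit-bounded. It commutes with every $P_d$, and*
$$\|D_\gamma\chi_S\|^2\le\prod_{a=1}^j\frac{(v_a+1)^2}{\gamma2^{v_a}}.\tag{1}$$
*In particular, on strings of length $n$,*
$$\|D_\gamma P_d\|_{\rm HS}^2\le\big(2(1+\log n)^3/\gamma\big)^d.\tag{2}$$

*Proof.* At most $\sum_v\gamma n/(v+1)^2\le2\gamma n$ bits are inserted, and equally many are truncated.

Given the burst lengths, a uniform input gives a uniform output. So the lengths are independent of the output. Let $\pi$ send input positions to their positions after insertion. A truncated bit averages to zero, so
$$D_\gamma\chi_S=\sum_{S'\subseteq[n]}\Pr[\pi(S)=S']\chi_{S'}.$$
Thus degree is preserved, and $\|D_\gamma\chi_S\|^2\le\max_{S'}\Pr[\pi(S)=S']$.

The event $\pi(S)=S'$ prescribes the total burst length attached to each interval $(p_{a-1},p_a]$. These totals are independent. The $a$th interval contains a multiple of $2^{v_a}$, and hence a burst with at least $\gamma2^{v_a}/(v_a+1)^2$ equally likely lengths. This proves (1). Summing over the $2^v$ gap lengths with each value $v\le\log n$, and then over $j\le d$, gives (2). ∎

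### A.2 Mixers

**Lemma A.2** (Cancelling one statistic). *Let $B$ be large and $1\le r\le B^{0.1}$. Suppose $f:\{\pm1\}^B\to\mathbb R$ satisfies $\|f\|\le1$ and $\|P_rf\|\ge1/10$. There is an unbiased channel $Z$ of circuit size $B^{r+O(1)}$ that flips at most $B^{0.6}$ bits and satisfies*
$$\|Zf\|^2\le\|f\|^2-\Omega\big(1/(r^2\log B)\big).$$

*Proof.* Normalize $P_rf$ and round its coefficients to $O(r\log B)$ bits. This gives $\varphi=P_r\varphi$ with $\|\varphi\|\le1$ and $\langle f,\varphi\rangle\ge1/20$.

**Step 1: reducing to a signed count.** Choose $U\subseteq[B]$ by including each coordinate independently with probability $p=1/(r+1)$. A set of size $1\le j\le r$ meets $U$ in exactly one point with probability
$$\beta_j=jp(1-p)^{j-1}\ge1/(6r).$$
For $i\in U$, define
$$a_i=\sum_{S\cap U=\{i\}}\frac{\hat\varphi(S)}{\beta_{|S|}}\chi_{S\setminus\{i\}}.$$
These functions depend only on the bits outside $U$. They satisfy
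$$\mathbb E_U\sum_{i\in U}a_ix_i=\varphi,\qquad\mathbb E_U\sum_{i\in U}\|a_i\|^2\le6r,\qquad|a_i|\le H:=6rB^r.$$
Put
$$W_{U,t}=\sum_{i\in U:\ |a_i|>t}\mathrm{sgn}(a_i)x_i.$$
Then $\varphi=\mathbb E_U\int_0^HW_{U,t}\,dt$. Also $\|W_{U,t}\|^2$ is the expected number of summands. Hence it is at most $B$, and
$$\int_0^H2t\|W_{U,t}\|^2dt=\sum_{i\in U}\|a_i\|^2.$$
Splitting the integral at $B^{-1/2}$ and applying Cauchy–Schwarz gives
$$\mathbb E_U\int_0^H\|W_{U,t}\|\,dt\le1+\sqrt{3r\ln(H\sqrt B)}=O(r\sqrt{\log B}).$$

Let $\overline W_{U,t}$ equal $W_{U,t}$ when $|W_{U,t}|\le B^{0.6}$, and zero otherwise. Hoeffding's inequality, conditioned on the bits outside $U$, gives
$$\|W_{U,t}-\overline W_{U,t}\|\le2Be^{-B^{0.2}/4}=o(1/H).$$
Therefore $\mathbb E_U\int_0^H\langle f,\overline W_{U,t}\rangle dt\ge1/40$. Comparing the two integrals, we can fix $U,t$ such that $\overline W=\overline W_{U,t}$ is nonzero and
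$$\langle f,\overline W\rangle\ge\Omega\big(1/(r\sqrt{\log B})\big)\|\overline W\|.\tag{3}$$

**Step 2: cancelling the count.** The channel $Z$ computes $W=W_{U,t}(x)$. If $|W|>B^{0.6}$, it does nothing. Otherwise, with probability $1/2$, it flips a uniformly random set of $|W|$ coordinates among those whose summands have the sign of $W$.

This move fixes every $a_i$ and swaps the numbers of positive and negative summands. The reverse move has the same probability. So $Z$ is symmetric, hence unbiased, and $Z\overline W=0$. Since $Z$ is a contraction,
$$\|Zf\|^2\le\|f\|^2-\langle f,\overline W\rangle^2/\|\overline W\|^2.$$
Now apply (3). Evaluating the $a_i$ takes size $B^{r+O(1)}$. ∎

**Lemma A.3** (Mixers). *Let $1/\gamma$ be a large integer and $B=2^{1/\gamma^2}$. There is an unbiased, $7\gamma$-edit-bounded channel $A_\gamma$ on $\{\pm1\}^B$, of circuit size $B^{O(1/\gamma)}$, such that $\|A_\gamma f\|\le\|f\|/6$ whenever $\mathbb Ef=0$.*

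*Proof.* Put $r=4/\gamma$, so that $(1-\gamma)^r\le1/50$. Let $G=D_\gamma P_r$. By (2),
$$\|G\|_{\rm HS}^2\le2^{O(\gamma^{-1}\log(1/\gamma))}\le B^{0.1}.$$

Start with the identity channel $Z$. While some unit vector $f$ has $\|P_rZGf\|>1/10$, apply Lemma A.2 to $ZGf$ and append the resulting channel to $Z$. Extending $f$ to an orthonormal basis shows that each round lowers $\|ZG\|_{\rm HS}^2$ by $\Omega(1/(r^2\log B))$. So there are at most $B^{0.2}$ rounds, and the final $Z$ flips at most $B^{0.8}$ bits.

Set $A_\gamma=N_\gamma ZD_\gamma N_\gamma$. It makes at most $2\lceil\gamma B\rceil+4\gamma B+B^{0.8}\le7\gamma B$ edits.

Let $f$ be a unit vector of mean zero. Then $\|N_\gamma f-P_rN_\gamma f\|\le1/50$. The function $g=ZGN_\gamma f$ has mean zero, norm at most one, and $\|P_rg\|\le1/10$. Hence
$$\|A_\gamma f\|\le\|N_\gamma g\|+\tfrac1{50}\le\tfrac1{10}+\tfrac2{50}<\tfrac16.\qquad∎$$

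### A.3 A random approximation of the output law

Put $B_0=1$. For $z\in\{\pm1\}^{B_i}$ we define a random density $\nu_z^{(i)}$. At level zero it is the point mass at $z$. At level $i\ge1$, draw 32 independent outputs $z^1,\ldots,z^{32}$ of $A_{\gamma_i}$ on $z$, and set
$$\nu_z^{(i)}=\frac1{32}\sum_{a=1}^{32}\omega_a,\qquad\omega_a=\bigotimes_u\nu_u^{(i-1)}.$$
Here $u$ ranges over the level-$(i-1)$ blocks of $z^a$, and all recursive calls use independent randomness.

For $x\in\{\pm1\}^n$, let $\nu_x$ be the product of these densities over its level-$I$ blocks, with the uniform density on the leftover bits. Put $\sigma_x=D_\gamma\nu_x$. By induction on the level, $\mathbb E[\sigma_x\mid x]$ is the density of $\mathcal E(x)$.

**Lemma A.4** (Second moment). *There is $K=K(\gamma)\ge2$ such that $\mathbb E\|P_d\sigma_x\|^2\le K^d$ for uniform $x$ and all $d\ge1$.*

*Proof.* Let $t_i(S)$ be the number of level-$i$ blocks that meet $S$. We claim that for uniform $z$ and every $f$,
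$$\mathbb E\langle\nu_z^{(i)},f\rangle^2\le\sum_S\hat f(S)^2\prod_{j=1}^i16^{-t_j(S)}.\tag{4}$$
For $i=0$ this is Parseval's identity.

Let $i\ge1$. Since $\nu_z^{(i)}$ is a density with expectation $1$, the constant part of $f$ contributes $\hat f(\emptyset)^2$ to both sides. So assume $\mathbb Ef=0$. Put
$$Q=\mathbb E\langle\omega_1,f\rangle^2,\qquad g(z')=\mathbb E[\langle\omega_1,f\rangle\mid z^1=z'].$$
Then $g$ has mean zero and $\|g\|^2\le Q$. Given $z$, the 32 variables $\langle\omega_a,f\rangle$ are independent with mean $(A_{\gamma_i}^*g)(z)$. By Lemma A.3,
$$\mathbb E\langle\nu_z^{(i)},f\rangle^2\le Q/32+\|A_{\gamma_i}^*g\|^2\le Q/32+Q/36\le Q/16.$$
The blocks of $z^1$ are independent and uniform. So the quadratic form $Q$ is a tensor power of the form at level $i-1$. Tensor powers preserve the order on positive semidefinite forms, and $t_i(S)=1$ for nonempty $S$. This proves (4).

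Let $w(S)=\prod_{i=1}^I16^{-t_i(S)}$, with $w(S)=0$ if $S$ meets the leftover bits. Tensoring (4) gives $\mathbb E\langle\nu_x,f\rangle^2\le\sum_Sw(S)\hat f(S)^2$. Apply this to $f=D_\gamma^*\chi_{S'}$ and sum over $1\le|S'|\le d$. We obtain
$$\mathbb E\|P_d\sigma_x\|^2\le\sum_{1\le|S|\le d}w(S)\|D_\gamma\chi_S\|^2.$$

Let $\ell(v)$ be the number of levels $1\le i\le I$ with $B_i\le2^v$. At each of the $\ell(v_a)$ lowest levels, $p_a$ is the first element of $S$ in its block. Hence $w(S)\le\prod_a16^{-\ell(v_a)}$. By (1), the last sum is at most $\sum_{j=1}^dK_0^j$, where
$$K_0=\frac1\gamma\sum_{v\le\log n}(v+1)^216^{-\ell(v)}.$$
If $\ell(v)=i<I$, then $v+1\le(i+1)^4/\gamma^2$. Also $16^I\ge\log^4n$. Therefore
$$\gamma K_0\le\gamma^{-6}\sum_{i\ge0}(i+1)^{12}16^{-i}+\frac{(1+\log n)^3}{\log^4n}.$$
This is bounded independently of $n$, which proves the lemma. ∎

**Lemma A.5** (Inner products). *Given $x$, a description of $\sigma_x$ can be sampled in size $\mathrm{poly}(n)$. Given two descriptions, $\langle P_d\sigma,P_d\sigma'\rangle$ can be computed exactly in size $\mathrm{poly}(n)$.*

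*Proof.* The description lists all sampled mixer outputs. There are $n\cdot32^{O(I)}=n\,\mathrm{polylog}(n)$ of them. Each mixer has size $2^{O(I^6/\gamma^3)}=n^{o(1)}$.

To draw a string from $\nu_x$, choose an element of $[32]$ for every block at every level. Each bit is determined by the choices for the $I$ blocks containing it. So a left-to-right generator needs only $32^I$ states per position. To apply the drift, it also records the input position and the number of bits still to be inserted before that position. Thus $\sigma_x$ is the output law of a Markov chain with polynomially many states and explicit rational transition probabilities.

For independent $y\sim\sigma$ and $y'\sim\sigma'$,
$$\langle P_d\sigma,P_d\sigma'\rangle=\mathbb E\sum_{1\le|S|\le d}\chi_S(y)\chi_S(y').$$
The sum depends only on the Hamming distance $h$ between $y$ and $y'$. It is the sum of the coefficients of $X,\ldots,X^d$ in $(1-X)^h(1+X)^{n-h}$. The law of $h$ is computed by dynamic programming over the two states and the distance so far. ∎

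### A.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Every step of $\mathcal E$ is unbiased and has polynomial size. For large $n$, the number of edits is at most
$$B_I+7\gamma n\sum_ii^{-2}+4\gamma n\le16\gamma n.$$
By Jensen's inequality and Lemma A.4,
$$\|P_d\mathcal E\|_{\rm HS}^2=\mathbb E_x\|P_d\mathbb E[\sigma_x\mid x]\|^2\le K^d.$$
This proves (a).

For (b), put $\eta=\delta e^{-d}/8$ and $\Lambda=K^d/\eta$. Given $x\sim\mu$, sample $\sigma_x$, and call it *heavy* if $\|P_d\sigma_x\|>\Lambda$. Let $Y=0$ if it is heavy, and $Y=P_d\sigma_x$ otherwise.

The tester estimates $p=\Pr[\text{heavy}]$ to within $\eta/2$. Using independent pairs, it estimates $\|\mathbb EY\|^2=\mathbb E\langle Y,Y'\rangle$ to within $\eta^2$. It accepts if the estimates are at most $3\eta/2$ and $2\eta^2$, respectively. Since $|\langle Y,Y'\rangle|\le\Lambda^2$, Hoeffding's inequality shows that $O(\Lambda^4\eta^{-4}\log(1/\delta))$ samples make both estimates accurate with probability $1-\delta$. Lemma A.5 then gives the size bound.

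Suppose $\mu$ is uniform. Then $\mathbb EP_d\sigma_x=0$, and Lemma A.4 gives
$$p\le K^d/\Lambda^2\le\eta,\qquad\|\mathbb EY\|\le\mathbb E\big[\|P_d\sigma_x\|\mathbf1_{\rm heavy}\big]\le K^d/\Lambda=\eta.$$
So accurate estimates lead to acceptance.

Conversely, suppose accurate estimates lead to acceptance for some $\mu$. Then $p\le2\eta$ and $\|\mathbb EY\|\le2\eta$. The density $\tilde\sigma=\mathbb E[\sigma_x\mid\text{not heavy}]$ is $2\eta$-close to $\mathbb E\sigma_x=\mathcal E\mu$, and $\|P_d\tilde\sigma\|\le4\eta$. By Lemma D.2, $\mathcal E\mu$ is within $2\eta+4e^d\eta\le\delta$ of a $d$-wise uniform distribution. ∎

*Proof of Corollary 3.2.* Take $d=\lceil a\log\lambda\rceil$ and $\delta=\lambda^{-a}$ for the first statement. Take $\delta=2^{-d}$ for the second. In both cases the tester is small enough that its advantage is at most $\delta$. If the conclusion fails with probability $p$ over the key, its advantage is at least $p(1-\delta)-\delta$. Hence $p\le4\delta$. ∎

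## B Limits on decoders

In the first two proofs, put $\rho=1-\varepsilon/4$. We ignore the event that the resampling step of $\mathcal E^+$ is skipped, which has probability $e^{-\Omega(n)}$. By Corollary 3.2, we may take $\delta$ to be any inverse polynomial and $d$ to be any constant multiple of $\log\lambda$.

*Proof of Theorem 4.1.* Draw a labelled sample. Output its input if the label is $+1$, and a fresh uniform string otherwise. This distribution is pseudorandom, and its density is
$$\mu=1+\tfrac{1-2q}2(F-\mathbb EF)\in[0,2].$$
Let $g=\mathcal E\mu$, which also takes values in $[0,2]$. For all but a $4\delta$ fraction of keys, $g$ is $\delta$-close to a $2d$-wise uniform density $\nu$. Put $f=P_dg$. By Cauchy–Schwarz,
$$\|f\|^2=\mathbb E[f(g-\nu)]\le\sqrt{\mathbb E|g-\nu|}\sqrt{\mathbb E[f^2(g+\nu)]}\le\sqrt{6\delta}\,\|f\|.$$
After resampling, $g-1$ therefore has norm at most $\sqrt{6\delta}+\rho^d$. The covariance is at most $2/(1-2q)$ times this quantity in absolute value, so it is below any inverse polynomial. ∎

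*Proof of Theorem 4.2.* At a cost of $O(\delta)$, replace $\mathcal E\mu_{\mathsf{sk}}$ by a $2d$-wise uniform $\nu$. Following [FK18], group the Fourier terms of the test $G$ of degree at least $d$ by the position $i$ of their $d$th variable:
$$G=G^{<d}+\sum_{i=1}^n\sum_{u=1}^wH_{i,u}(y_{\le i})G_{i,u}(y_{>i}).$$
Here $G_{i,u}$ indicates acceptance from state $u$ after step $i$. The function $H_{i,u}$ is the part of the indicator of reaching that state which is supported on $d$-element sets with maximum $i$.

Resampling multiplies $H_{i,u}$ by $\rho^d$ and keeps $G_{i,u}$ in $[0,1]$. By $2d$-wise uniformity, $\mathbb E_\nu|H_{i,u}|\le\|H_{i,u}\|\le1$. The term $G^{<d}$ contributes exactly the uniform mean of $G$. So the advantage is at most $O(\delta)+nw\rho^d$. ∎

*Proof of Theorem 4.3.* Fix the key and put $u_S(x)=\mathbb E[\chi_S(c)\mid x]$. The linear map $\chi_S\mapsto u_S$ is a contraction, and $u_S$ has mean zero for $S\ne\emptyset$.

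Let $T$ be unbiased, and use the channel $N_\gamma T$. Then
$$|\mathbb E\chi_S(c)\chi_S(\hat c)|^2\le\|N_\gamma Tu_S\|^2\le\|P_dTu_S\|^2+(1-\gamma)^{2d}.$$
So for any family $\mathcal F$ of nonempty sets,
$$\Big(\frac1{|\mathcal F|}\sum_{S\in\mathcal F}|\mathbb E\chi_S(c)\chi_S(\hat c)|\Big)^2\le\frac{\|P_dT\|_{\rm HS}^2}{|\mathcal F|}+(1-\gamma)^{2d}.\tag{5}$$
We may assume $n$ is large. Indeed, on the identity channel the left side is at most $2^n/|\mathcal F|$, which suffices below when $n$ is bounded.

(a) Take $\gamma=\varepsilon/4$, and let $T$ be the channel of Theorem 3.1 with budget $\varepsilon/2$. Let $d$ be a small constant multiple of $\log|\mathcal F|$. The average in (5) is then $O(|\mathcal F|^{-4b})$ for some $b\in(0,1/8]$ depending only on $\varepsilon$.

Fix an even integer $t$. Draw $t$ independent indices from $[m]$, and let $S$ contain those drawn an odd number of times. Then
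$$\mathbb E(c\cdot\hat c/m)^t=\mathbb E\chi_S(c)\chi_S(\hat c).$$
Given its size, $S$ is uniform. The event $|S|<t/2$ requires fewer than $3t/4$ distinct indices, so it has probability $O_t(m^{-t/4})$. The moment is therefore $O_t(m^{-2bt})$. Markov's inequality gives $\Pr[c\cdot\hat c\ge m^{1-b}]=O_t(m^{-bt})$, and $t$ was arbitrary.

(b) Take $T=D_\gamma$ with $\gamma=(1-\alpha)/4$. Then $N_\gamma T$ is $\alpha$-blind. Apply (5) and (2) to the $m$ singletons, with $d$ a small constant multiple of $\log m/\log\log m$. ∎

*Proof of Proposition 4.4.* Let $k=4\log m$. The key is a random bijection from $\{\pm1\}^k$ to $[m]\times\{\pm1\}\times[m^3/2]$. It gives each word an index, a sign, and a partner whose image differs only in the sign. The *vote* of a list at index $s$ is the majority sign of its words with that index, with ties broken by a fresh coin.

The encoder draws $m$ uniform words. At each index where their vote differs from $c_s$, it replaces the words of that index by their partners. It outputs the concatenation $x$. Making this replacement at any fixed set of indices, and negating those votes, preserves the joint law of words and votes. So for uniform $c$, the string $x$ is uniform and independent of the key, and $c$ is distributed as its vector of votes.

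The decoder lists all words within edit distance $2\varepsilon k$ of a substring of $y$. This list has size at most $mL$, where $L=m^{O(\varepsilon\log(1/\varepsilon))}$. The decoder keeps $m$ of the listed words at random, or all of them if there are fewer, and outputs their votes.

Except with probability $m^{-2}$, the transmitted words are distinct. At least $m/2$ of them are listed, so at least $m/(2L)$ are kept in expectation. The transmitted and kept words number at most $2m$ and are independent of the key. Their indices and signs are therefore $O(m^{-2})$-close to independent and uniform.

In the independent model, condition on the indices. Each pair $c_s,\hat c_s$ has mean zero and is monotone in the signs and coins, so $\mathbb E[c_s\hat c_s]\ge0$ by Harris's inequality. The expectation is $1$ if exactly one word has index $s$ and that word is both transmitted and kept. A given word is alone at its index with probability at least $(1-1/m)^{2m}\ge1/16$. So the margin is at least $1/(32L)-O(m^{-2})$. ∎

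## C Binary PRCs for blind edits

### C.1 Proof of Theorem 5.1

It suffices to consider a fixed $\alpha$-pattern $(R,\pi)$. An interval of length $\ell$ contains at most $\ell2^{|s|}$ sets of shape $s$. Hence the $\phi_s$ are orthogonal and have norm at most one. Since $\sum_{j\in\mathbb Z}4^{-|j|}<2$, also $\|\psi_s\|\le1$ on strings of length at most $n/\alpha$. Put
$$\Phi_s(x)=M^{-1/2}\sum_{j=1}^M\phi_s(x^j).$$

**Lemma C.1** (Shapes survive). *For uniform $x$ and large $J$,*
$$\frac1m\sum_s\mathbb E[\Phi_s(x)\psi_s(y)]\ge\theta_0.$$

*Proof.* By orthogonality of the characters,
$$\sum_s\mathbb E[\Phi_s\psi_s]=\frac{(\alpha/2^r)^{1/2}}n\sum_S\mathrm{wt}(S).$$
Here $S$ ranges over the $(r+1)$-element subsets of $R$ that lie in one block. With $s=\mathrm{sh}(S)$ and $s'=\mathrm{sh}(\pi(S))$, the weight is
$$\mathrm{wt}(S)=2^{-(|s|+|s'|)/2-|s-s'|}.$$

Call a block *good* if it retains at least $\alpha B/2$ positions and their image spans at most $4B/\alpha^2$ positions. At least $\alpha M/2$ blocks satisfy the first condition. The spans are disjoint, so at most $\alpha M/4$ violate the second. Thus at least $\alpha M/4$ blocks are good.

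Consider a good block with $\ell$ retained positions. Fix integers $1\le t_1,\ldots,t_r\le\sqrt B$, and choose $u$ uniformly from $[\lceil\ell/2\rceil]$. Let $S$ consist of the retained positions of ranks
$$u,\quad u+t_1,\quad\ldots,\quad u+t_1+\cdots+t_r.$$
These ranks exist for large $J$, and different choices give different sets.

Let $g_a$ and $g_a'$ be the $a$th gaps of $S$ and $\pi(S)$. Both are at least $t_a$. As $u$ varies, each spacing between consecutive retained positions is counted at most $t_a$ times in this gap. So
$$\mathbb E_ug_a\le4t_a/\alpha,\qquad\mathbb E_ug_a'\le16t_a/\alpha^3.$$
The $a$th factor of $\mathrm{wt}(S)$ is at least
$$\frac1{\sqrt{g_ag_a'}}\cdot\frac{\min(g_a,g_a')}{2\max(g_a,g_a')}\ge\frac1{2t_a}\Big(\frac{g_ag_a'}{t_a^2}\Big)^{-3/2}.$$
Applying Jensen's inequality to the exponential and then to the logarithm,
$$\mathbb E_u\mathrm{wt}(S)\ge e^{\mathbb E_u\ln\mathrm{wt}(S)}\ge\prod_{a=1}^r\frac{\alpha^6}{1024t_a}.$$
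Since $\sum_{t\le\sqrt B}1/t\ge J/3$, each good block contributes at least $(\alpha B/4)(\alpha^6J/3072)^r$. The average in the statement is thus at least
$$(\alpha/2^r)^{1/2}\cdot\frac{\alpha^2}{16}\cdot\Big(\frac{\alpha^6}{3072}\Big)^r\ge\theta_0.\qquad∎$$

**Lemma C.2** (Encoding). *If $c$ is uniform, then $x$ is uniform. For every $s$ and large $J$,*
$$\Big\|\mathbb E[c_s\mid x]-\tfrac2\pi\theta_0\Phi_s(x)\Big\|=O(\theta_0^3).$$

*Proof.* Condition on $z=(z^1,\ldots,z^M)$. Then $h$ and $g$ are jointly Gaussian. Each has identity covariance, and $\mathbb E[gh^\top]=\kappa V$. In particular, the signs of $g$ are uniform and independent of $z$. So $x$ is uniform.

Given also $g$, the variable $h_s$ is Gaussian with mean $w=\kappa(V^\top g)_s$ and variance $1-v$, where $v=\kappa^2(V^\top V)_{ss}\le4\theta_0^2$. Taylor's theorem gives
$$\mathbb E[c_s\mid z,g]=\sqrt{2/\pi}\,w+O(v|w|+|w|^3).$$
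Given $z$, we have $w\sim\mathcal N(0,v)$. So the error has $L^2$ norm $O(\theta_0^3)$. Now average over the magnitudes $|g_j|$ and use that $\phi_s$ is odd. The main term becomes $(2/\pi)\kappa\Phi_s(x)$.

It remains to replace $\kappa$ by $\theta_0$. The matrix $\mathbb EV^\top V$ is diagonal with entries at most one. By Fact D.1, each entry of $V^\top V$ has variance at most $9^{r+1}/M$. Markov's inequality for the squared Frobenius norm gives $\Pr[\kappa=0]\le9^{r+1}/m^2$. By Hölder's inequality and Fact D.1,
$$\|\mathbf1_{\kappa=0}\Phi_s\|\le3^{r+1}m^{-1/2}\le\theta_0^2.$$
Finally, conditioning on $x$ alone cannot increase the error. ∎

*Proof of Theorem 5.1.* For uniform $c$, the received string $y$ is uniform, so $\mathbb E\psi_s(y)^2\le1$. The two lemmas give
$$\frac1m\sum_s\mathbb E[c_s\psi_s(y)]\ge\tfrac2\pi\theta_0^2-O(\theta_0^3)\ge\theta_0^2/2.$$
Clipping $\psi_s$ at $\pm H$, where $H=4/\theta_0^2$, changes each expectation by at most $\mathbb E\psi_s^2/H\le\theta_0^2/4$. Dividing by $H$ gives margin at least $\theta_0^4/16$. ∎

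### C.2 Proof of Theorem 5.2

Let $F$ be as in Assumption 2.4. Use the inner code with parameter $\alpha^2/4$ and $J=\lceil\log(\lambda+k+1)\rceil$. Let $\theta=m^{-O(1/\log\log m)}$ be its guaranteed margin. Put $\ell=\lfloor\sqrt m\rfloor$, so that $\ell(k+1)\le m$.

- **Key generation.** Draw a PRF key. For each $j\in[m]$, draw a uniform permutation $\Pi_j$ of $[m]$ and a uniform pad $\zeta_j\in\{\pm1\}^m$.
- **Encoding.** Output $m$ packets. For packet $j$, write down $\ell$ fresh labelled samples and append uniform bits to reach length $m$. Permute this string by $\Pi_j$, multiply it coordinatewise by $\zeta_j$, and apply the inner encoder.
- **Decoding.** Reject strings longer than $mn/\alpha$. For each substring and each $j$, run the inner decoder, undo $\zeta_j$ and $\Pi_j$, and read off samples $(z_i,b_i)$. Accept if some trial has score $\sum_{i\le\ell}b_iF(z_i)\ge\ell^{3/4}$.

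**Lemma C.3** (Soundness and undetectability). *This code is sound and undetectable.*

*Proof.* For a fixed string, the pad makes the score of each trial a sum of $\ell$ independent uniform signs. So a trial accepts with probability at most $e^{-\sqrt\ell/2}$, and there are polynomially many trials.

By assumption, the labelled samples can be replaced by uniform strings. The inner encoder then outputs independent uniform packets. ∎

**Lemma C.4** (Robustness). *This code is robust to every $\alpha$-blind channel.*

*Proof.* Fix the pattern and the PRF key. By the count of good blocks in Lemma C.1, at least $\alpha m/4$ packets retain $\alpha n/2$ bits within a span of at most $4n/\alpha^2$ positions. For each such packet, the spanned substring is the output of an $(\alpha^2/4)$-pattern. Consider the trial that uses this substring and the correct $j$.

Because of the pad, the inner message $c$ is uniform and independent of the samples and of $\Pi_j$. The error vector $\xi=(c_s\hat c_s)_s$ is therefore independent of them too. Its average $\rho$ has expectation at least $\theta$, so $\rho\ge\theta/2$ with probability at least $\theta/2$. Fix such a $\xi$.

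Each term of the score involves at most $\tau+1$ entries of $\xi$, sampled without replacement. These are $(\tau+1)^2/m$-close to independent signs of mean $\rho$. For independent signs, the term has expectation
$$(1-2q)\rho\sum_S\rho^{|S|}\hat F(S)^2\ge(1-2q)\rho^{\tau+1}.$$
So the expected score is at least $\beta\ell$, where
$$\beta=(1-2q)(\theta/2)^{\tau+1}-2(\tau+1)^2/m=m^{-o(1)}.$$
The last equality uses $\tau=o(\log\log m)$. Since the score is at most $\ell$, it reaches $\beta\ell/2\ge\ell^{3/4}$ with probability at least $\beta/2$.

Each of these trials thus accepts with probability at least $\theta\beta/4=m^{-o(1)}$. They are independent across packets. All of them fail with probability at most $\exp(-m^{1-o(1)})$. ∎

Lemmas C.3 and C.4 prove Theorem 5.2.

## D Technical tools

**Fact D.1** (Hypercontractivity; [O'D14, Chapter 9]). *If $f:\{\pm1\}^n\to\mathbb R$ has degree at most $d$, then $\mathbb Ef^4\le9^d\|f\|^4$ and $\|f\|\le e^d\,\mathbb E|f|$.*

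**Lemma D.2** ([OZ18]). *Every density $\sigma$ is $e^d\|P_d\sigma\|$-close to a $d$-wise uniform density.*

*Proof.* Put $\eta=e^d\|P_d\sigma\|$. By Fact D.1, $|\langle P_d\sigma,f\rangle|\le\eta\,\mathbb E|f|$ for every $f$ of degree at most $d$. By the Hahn–Banach theorem, some $g$ with $|g|\le\eta$ has the same Fourier coefficients as $P_d\sigma$ in degrees $0$ through $d$. Then $(\sigma+\eta-g)/(1+\eta)$ is a $d$-wise uniform density. It is a mixture that gives weight $1/(1+\eta)$ to $\sigma$, so it is $\eta$-close to $\sigma$. ∎
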